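# A Short Proof of the Layerwise LipLT Bound for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a shorter proof of the layerwise loop-transformation (LipLT) bound of Sharifi and Fazlyab, the theorem behind their gradient and Hessian bounds for neural networks. We replace the leading matrix of the LipLT recursion by a free variable. The recursion then has two terms, which match the two terms of a triangle inequality for a single layer. The theorem follows by an ordinary induction, in every $\ell_p$ norm and for neuron-dependent slopes, without unrolling the network or summing over subsets of layers. The same two-term recursion gives the comparison with the naive bound. We then derive the Hessian bound from a telescoping sum, which also shows that a sound Taylor model needs the backpropagated gradients only at its expansion point.

## 1 Introduction

Many safety properties of a neural network $f$ can be certified by bounding

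$$\sup_{x\in\mathcal X}J(x),\qquad J(x)=c^\top f(x),$$

over a set $\mathcal X$ of inputs. For smooth networks, Sharifi and Fazlyab [1] do this by linearizing $J$ and controlling the error through its Hessian. Their Lipschitz and multi-layer Hessian estimates both rest on the *layerwise LipLT bound* [1, Theorem 2], which computes a Lipschitz constant for each layer from those of all earlier layers.

The existing proofs of this bound and its predecessors are elementary, but each passes through a formula that expands all layers at once. In this paper, we show that an estimate between two consecutive layers is enough.

### 1.1 Contributions

- We prove [1, Theorem 2] at full strength from one triangle inequality and one induction. The two-layer and pre-activation bounds [1, Lemma 1 and Corollary 1] are instances of the induction claim.
- We reduce the comparison with the naive bound [1, Theorem 1 and Proposition 1] to an observation about a convex combination of two numbers. This also gives an explicit loop transformation that is at least as good as the analytical choice in [1].
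- We recover the multi-layer Hessian bound of [1] without using a formula for the Hessian.

The remainder of this section reviews earlier proofs and fixes notation, and §2 describes the model. The main proof is in §3. We treat the Hessian in §4 and return to reachability in §5. The proofs use only basic properties of norms, the chain rule and Taylor's theorem.

### 1.2 Related Work

**Loop Transformation:** The naive Lipschitz bound multiplies the norms of the layers [2]. Fazlyab et al. [3] improved it by subtracting a linear function from each activation, and [1] extended their bound to local, neuron-dependent slopes. Both proofs first express each layer in terms of the input and all earlier residual nonlinearities. In [1], this expression is then estimated term by term in a strong induction.

**Averaged Operators:** Combettes and Pesquet [4, Theorem 4.2] proved an earlier bound of this type, for Hilbert norms and one scalar parameter per layer. Theirs is the closest argument to ours, and the idea of absorbing a layer's linear part into the next weight matrix is taken from it. Their induction maintains a sum over all subsets of the hidden layers, and the recursive form of that sum is a separate result [4, Proposition 4.3(v)]. For slopes in $[0,1]$, Pintore and Després [5] simplified the proof and extended it to $\ell_p$ norms by expanding the Jacobian into one product for each subset.

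**Curvature Bounds:** The Hessian bound in [1] starts from an explicit formula of Singla and Feizi [6]. Compositional curvature bounds, including versions anchored at one point, appear in [7], and cubic remainders are treated in [8]. In §4 we instead pair state increments with adjoint variables and sum by parts, a classical device in optimal control [9].

### 1.3 Preliminaries and Notation

Fix $p\in[1,\infty]$, with Hölder conjugate $p^*$. We write $\|\cdot\|$ for the $\ell_p$ norm and for the matrix norm it induces. Absolute values, maxima and inequalities of vectors are entrywise. Note that $|u|\le|v|$ implies $\|u\|\le\|v\|$.

In a product $P^{(l)}\cdots P^{(j+1)}$ the indices decrease from left to right, and the product is the identity when $j=l$. Given two inputs $x,\tilde x$ and a function $u$ of the input, we write $\Delta u=u(x)-u(\tilde x)$.

## 2 Problem Statement

**Neural network model:** Let $a^{(0)}(x)=x\in\mathbb R^{n_0}$, and let

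$$z^{(l)}=W^{(l)}a^{(l-1)}+b^{(l)}\quad(1\le l\le L),\qquad a^{(l)}=\sigma^{(l)}(z^{(l)})\quad(1\le l<L).$$

Here $z^{(l)}\in\mathbb R^{n_l}$, and $\sigma^{(l)}$ applies a scalar function $\sigma^{(l)}_i$ to coordinate $i$. The output is $f=z^{(L)}$.

**Input set:** The set $\mathcal X\subseteq\mathbb R^{n_0}$ is arbitrary. For each hidden neuron, fix an interval $I^{(l)}_i$ that contains $z^{(l)}_i(\mathcal X)$. The choice $I_i^{(l)}=\mathbb R$ gives global bounds.

**Assumption 1 (Local slope bounds).** Every difference quotient of $\sigma^{(l)}_i$ on $I^{(l)}_i$ lies in $[\alpha^{(l)}_i,\beta^{(l)}_i]$, where $0\le\alpha^{(l)}_i\le\beta^{(l)}_i<\infty$.

**Loop transformation:** For each hidden layer, choose any $d^{(l)}\in\mathbb R^{n_l}$ and set

$$D^{(l)}=\operatorname{diag}(d^{(l)}),\qquad D'^{(l)}=\operatorname{diag}\big(\max\{|\beta^{(l)}-d^{(l)}|,\,|d^{(l)}-\alpha^{(l)}|\}\big).$$

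Put $D'^{(L)}=I$, and abbreviate

$$P^{(l)}=D^{(l)}W^{(l)},\qquad Q^{(l)}=D'^{(l)}W^{(l)}.$$

The statement of [1, Theorem 2] requires $0\le d^{(l)}\le(\alpha^{(l)}+\beta^{(l)})/2$. In that range $|d^{(l)}-\alpha^{(l)}|\le\beta^{(l)}-d^{(l)}$, so $D'^{(l)}=\operatorname{diag}(\beta^{(l)}-d^{(l)})$, as in [1]. Our proof does not need this restriction.

## 3 Local Lipschitz bounds for general neural networks

### 3.1 Two-layer neural networks

We begin with one activation layer followed by an arbitrary linear map.

**Lemma 1.** *Under Assumption 1, for $x,\tilde x\in\mathcal X$, $1\le l<L$ and every matrix $A$ with $n_l$ columns,*

$$\|A\,\Delta a^{(l)}\|\le\|AP^{(l)}\Delta a^{(l-1)}\|+\|A\|\,\|Q^{(l)}\Delta a^{(l-1)}\|.\tag{1}$$

*Proof.* We have $\Delta a^{(l)}_i=s_i\,\Delta z^{(l)}_i$ for some $s_i\in[\alpha_i^{(l)},\beta_i^{(l)}]$, and every such $s_i$ satisfies $|s_i-d_i^{(l)}|\le D'^{(l)}_{ii}$. Since $\Delta z^{(l)}=W^{(l)}\Delta a^{(l-1)}$, it follows that

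$$\Delta a^{(l)}=P^{(l)}\Delta a^{(l-1)}+e,\qquad |e|\le|Q^{(l)}\Delta a^{(l-1)}|.$$

Multiply by $A$ and take norms. ∎

With $l=1$ and $A=W^{(2)}$, this gives the two-layer Lipschitz constant $\|W^{(2)}P^{(1)}\|+\|W^{(2)}\|\,\|Q^{(1)}\|$ of [1, Lemma 1].

### 3.2 Multi-layer neural networks

**Theorem 1 (Layerwise LipLT bound).** *Under Assumption 1, define $m^{(0)}=1$ and*

$$m^{(l)}=\sum_{j=0}^{l-1}\big\|Q^{(l)}P^{(l-1)}\cdots P^{(j+1)}\big\|\,m^{(j)},\qquad l=1,\dots,L.\tag{2}$$

*Then, for each $l=1,\dots,L$, the map $y^{(l)}=D'^{(l)}z^{(l)}$ is $m^{(l)}$-Lipschitz on $\mathcal X$. In particular, $f$ is $m^{(L)}$-Lipschitz on $\mathcal X$.*

This is the recursion of [1, Theorem 2], where the term $j=0$ is written separately.

*Proof.* Replace the leading matrix in (2) by a variable. That is, for $0\le l<L$ and any matrix $A$ with $n_l$ columns, let

$$F_l(A)=\sum_{j=0}^{l}\big\|AP^{(l)}\cdots P^{(j+1)}\big\|\,m^{(j)}.$$

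Then $m^{(l)}=F_{l-1}(Q^{(l)})$, and separating the last summand gives

$$F_0(A)=\|A\|,\qquad F_l(A)=F_{l-1}(AP^{(l)})+\|A\|\,F_{l-1}(Q^{(l)}).\tag{3}$$

Fix $x,\tilde x\in\mathcal X$. We claim that

$$\|A\,\Delta a^{(l)}\|\le F_l(A)\,\|\Delta x\|\quad\text{for every }A.\tag{4}$$

For $l=0$ this holds by the definition of the induced norm. If it holds for $l-1$, apply it to the two terms on the right of (1). By (3), the result is (4) for $l$.

Since $\Delta y^{(l)}=Q^{(l)}\Delta a^{(l-1)}$, the theorem is (4) at level $l-1$ with $A=Q^{(l)}$. ∎

**Corollary 1.** *The pre-activation $z^{(l)}$ is Lipschitz on $\mathcal X$ with constant $\widehat m^{(l)}=F_{l-1}(W^{(l)})$.*

*Proof.* Take $A=W^{(l)}$ in (4) at level $l-1$. ∎

**Comparison with earlier proofs.** Each number $m^{(l)}$ depends on all of its predecessors. To match this dependence, [1] derives an unrolled representation of the network and then uses the bounds for all earlier layers. The function $F_l$ depends only on $F_{l-1}$, just as $a^{(l)}$ depends only on $a^{(l-1)}$. The unrolled representation and the separate induction that establishes it are therefore unnecessary. Relative to [4, 5], we avoid both the sum of $2^{L-1}$ products and its conversion into a recursion.

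**Choice of loop transformation.** The recursion (3) also shows how the bound varies with $d^{(l)}$. Let $V^{(l)}=\operatorname{diag}(\beta^{(l)})W^{(l)}$ and

$$t_l^*=\frac12\Big(1+\min_{i:\,\beta_i^{(l)}>0}\frac{\alpha_i^{(l)}}{\beta_i^{(l)}}\Big)\in\big[\tfrac12,1\big],$$

where an empty minimum is taken to be $1$.

**Proposition 1.** *Let $d^{(l)}=t_l\beta^{(l)}$ with $0\le t_l\le t_l^*$ in every hidden layer. Then $m^{(L)}$ is nonincreasing in each $t_l$. In particular,*

$$m^{(L)}\big|_{t=t^*}\;\le\; m^{(L)}\big|_{t=1/2}\;\le\; m^{(L)}\big|_{t=0}=\|W^{(L)}\|\prod_{l=1}^{L-1}\|V^{(l)}\|.\tag{5}$$

*Proof.* The condition on $t_l$ gives $d^{(l)}\le(\alpha^{(l)}+\beta^{(l)})/2$. Hence $P^{(l)}=t_lV^{(l)}$ and $Q^{(l)}=(1-t_l)V^{(l)}$. Since $F_{l-1}$ is positively homogeneous, (3) becomes

$$F_l(A)=t_l\,F_{l-1}(AV^{(l)})+(1-t_l)\,\|A\|\,F_{l-1}(V^{(l)}).$$

The function $F_{l-1}$ does not depend on $t_l$. Submultiplicativity in its defining sum gives $F_{l-1}(AV^{(l)})\le\|A\|F_{l-1}(V^{(l)})$. Thus raising $t_l$ cannot raise $F_l(A)$ for any $A$. By (3), the same holds for every later $F_k$, and so for $m^{(L)}=F_{L-1}(W^{(L)})$. At $t=0$, only the last summand of (2) survives, which gives the product in (5). ∎

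The second inequality in (5) is [1, Proposition 1], and its two-layer case is [1, Theorem 1]. The monotonicity statement is a neuron-dependent analogue of [4, Proposition 4.5]. When all neurons share the same slope bounds, $t^*$ gives the midpoint transformation of [3].

## 4 Hessian bounds for smooth neural networks

We now split each layer as in Lemma 1, using the true derivative at $\tilde x$ as the linear part.

**Assumption 2 (Smooth activations).** Each $\sigma_i^{(l)}$ is twice continuously differentiable. On $I_i^{(l)}$, its first derivative lies in $[\alpha_i^{(l)},\beta_i^{(l)}]$ and its second derivative has absolute value at most $h_i^{(l)}$.

Let $J=c^\top f$ and fix $\tilde x\in\mathcal X$. Let $\Sigma^{(l)}$ be the diagonal Jacobian of $\sigma^{(l)}$ at $z^{(l)}(\tilde x)$. Backpropagation at $\tilde x$ produces the row vectors

$$g^{(L-1)}=c^\top W^{(L)},\qquad g^{(l-1)}=g^{(l)}\Sigma^{(l)}W^{(l)},\tag{6}$$

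ending with $g^{(0)}=\nabla J(\tilde x)^\top$. With $\widehat m^{(l)}$ from Corollary 1 computed in the $\ell_2$ norm, define

$$w^{(l)}(\tilde x)=\max_i h_i^{(l)}|g_i^{(l)}|,\qquad \gamma(\tilde x)=\sum_{l=1}^{L-1}w^{(l)}(\tilde x)\,\big(\widehat m^{(l)}\big)^2 .$$

**Theorem 2 (Remainder and Hessian bounds).** *Under Assumptions 1 and 2, all $x,\tilde x\in\mathcal X$ satisfy*

$$\big|J(x)-J(\tilde x)-\nabla J(\tilde x)^\top(x-\tilde x)\big|\le\tfrac12\,\gamma(\tilde x)\,\|x-\tilde x\|_2^2.\tag{7}$$

*If $\mathcal X$ is a norm ball of positive radius, then every $\tilde x\in\mathcal X$ also satisfies*

$$\|\nabla^2J(\tilde x)\|_2\le\sum_{l=1}^{L-1}w^{(l)}(\tilde x)\,\Big\|\frac{\partial z^{(l)}}{\partial x}(\tilde x)\Big\|_2^2\le\gamma(\tilde x).\tag{8}$$

*Proof.* Let $e^{(l)}=\Delta a^{(l)}-\Sigma^{(l)}\Delta z^{(l)}$. Taylor's theorem in one variable gives $|e_i^{(l)}|\le\frac12h_i^{(l)}(\Delta z_i^{(l)})^2$. By (6),

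$$g^{(l)}e^{(l)}=g^{(l)}\Delta a^{(l)}-g^{(l-1)}\Delta a^{(l-1)}.$$

The sum over the hidden layers telescopes to $\Delta J-\nabla J(\tilde x)^\top\Delta x$. Therefore

$$\big|\Delta J-\nabla J(\tilde x)^\top\Delta x\big|\le\frac12\sum_{l=1}^{L-1}w^{(l)}(\tilde x)\,\|\Delta z^{(l)}\|_2^2,\tag{9}$$

and Corollary 1 gives (7).

For $\tilde x$ in the interior of $\mathcal X$, put $x=\tilde x+sv$ in (9), divide by $s^2/2$ and let $s\to0$. This yields

$$|v^\top\nabla^2J(\tilde x)\,v|\le\sum_{l=1}^{L-1}w^{(l)}(\tilde x)\,\Big\|\frac{\partial z^{(l)}}{\partial x}(\tilde x)\,v\Big\|_2^2 .$$

The Hessian is symmetric, so maximizing over $\|v\|_2=1$ gives the first inequality in (8). The second holds because a Lipschitz constant bounds the Jacobian norm at interior points. Both extend to the boundary by continuity. ∎

**Uniform bounds.** Taking absolute values in (6) gives, at every $\tilde x\in\mathcal X$,

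$$|g^{(l)}|\le|c^\top W^{(L)}|\,|V^{(L-1)}|\cdots|V^{(l+1)}|.$$

The right side is the row vector $S^{(L,l)}$ of [1, Proposition 2]. Substituting it into (8) recovers the corresponding uniform Hessian bound of [1].

## 5 Reachability Analysis

Let $\mathcal X=\{x:\|x-x_c\|_p\le\varepsilon\}$ and $\kappa=n_0^{\max(0,\,1-2/p)}$, so that $\|x-x_c\|_2^2\le\kappa\varepsilon^2$ on $\mathcal X$. Hölder's inequality and (7) give

$$\sup_{x\in\mathcal X}J(x)\le J(x_c)+\varepsilon\,\|\nabla J(x_c)\|_{p^*}+\tfrac12\,\gamma(x_c)\,\kappa\,\varepsilon^2 .$$

If $J$ is $K$-Lipschitz on $\mathcal X$, the right side is at most the zeroth-order bound $J(x_c)+K\varepsilon$ whenever

$$\gamma(x_c)\,\kappa\,\varepsilon\le2\big(K-\|\nabla J(x_c)\|_{p^*}\big).$$

This is the calculation of [1, Proposition 3 and Theorem 3], with $\gamma(x_c)$ in place of a Hessian bound valid throughout $\mathcal X$. The multi-layer method of [1] bounds each $w^{(l)}$ over the whole input set. Here only $w^{(l)}(x_c)$ is needed. It is no larger than any such bound, and it comes from the backward pass that computes $\nabla J(x_c)$.

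## 6 Conclusion

Once its leading matrix is treated as a variable, the LipLT recursion has the same form as the triangle inequality for one layer. This proves the layerwise bound directly and explains why it improves on the naive estimate. The same splitting, taken at the true derivative, gives the Hessian bound and a Taylor remainder that needs no uniform bound on the backpropagated gradients. We have not measured the effect of this remainder on branch-and-bound running times.

## References

[1] S. Sharifi and M. Fazlyab. Provable bounds on the Hessian of neural networks: Derivative-preserving reachability analysis. arXiv:2406.04476, 2024.

[2] C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow and R. Fergus. Intriguing properties of neural networks. *ICLR*, 2014.

[3] M. Fazlyab, T. Entesari, A. Roy and R. Chellappa. Certified robustness via dynamic margin maximization and improved Lipschitz regularization. *NeurIPS*, 2023. arXiv:2310.00116.

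[4] P. L. Combettes and J.-C. Pesquet. Lipschitz certificates for layered network structures driven by averaged activation operators. *SIAM Journal on Mathematics of Data Science*, 2, 2020. arXiv:1903.01014.

[5] M. Pintore and B. Després. Computable Lipschitz bounds for deep neural networks. arXiv:2410.21053, 2024.

[6] S. Singla and S. Feizi. Second-order provable defenses against adversarial attacks. *ICML*, 2020. arXiv:2006.00731.

[7] T. Entesari, S. Sharifi and M. Fazlyab. Compositional curvature bounds for deep neural networks. *ICML*, 2024. arXiv:2406.05119.

[8] T. Entesari and M. Fazlyab. Hierarchical end-to-end Taylor bounds for complete neural network verification. arXiv:2605.10621, 2026.

[9] L. I. Rozonoer. L. S. Pontryagin's maximum principle in the theory of optimal systems, I–III. *Automation and Remote Control*, 20, 1959.
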